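\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf
Multi-layer sliding mode control matches any controller's peak-error guarantees up to a constant factor: sampled integrator chains with slew-bounded actuator errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article determines, up to constant factors, which worst-case guarantees a controller can offer when neither the perturbation rate nor the actuator lag is known. The plant is a sampled chain of $r$ integrators that starts at rest and whose state is measured exactly. The actuator error is any signal bounded by the lag times the recent slew rate of the command, and performance is the peak of the sliding variable. For every deterministic causal controller, a sliding mode controller with one integrator and static nested layers is constructed whose worst-case peak is larger by at most a factor depending only on $r$. This holds \emph{simultaneously} for all lags, all sizes of sudden perturbation changes and all perturbation rates above an arbitrarily chosen positive floor. Two laws of graceful degradation are also proved. The best accuracy common to a set of rates and lags has the order of an area, and tight nominal accuracy against fast perturbations forces large errors against slow ones once a sufficient lag is present. Finally, for $r=1$ and actuator errors bounded by the recent range of the command, a multi-layer super-twisting controller attains the optimal order of degradation for any continuous nominal specification whose ratio to the perturbation rate is nondecreasing.
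\end{abstract}

\section{INTRODUCTION}

Sliding Mode Control (SMC) is well understood when a bound $\Delta$ on the perturbation rate is available. Homogeneous controllers with continuous input, such as the Super-Twisting Sliding Mode Controller (STSMC), then provide an accuracy of order $\Delta h^{r+1}$. Here $r$ is the relative degree and $h$ is the sampling period, delay or actuator time constant \cite{levant93,levant05,levant10}. A pessimistic value of $\Delta$ therefore costs accuracy, which is one of the main motivations for adaptive gains \cite{plestan10}. Barrier function adaptation \cite{obeid18,obeid20,laghrouche21} and funnel control \cite{ilchmann02} dispense with $\Delta$ altogether. In continuous time and with an ideal actuator, they keep the sliding variable in a predefined set.

That guarantee does not survive sampling \cite{ovalle25}. Vi\'e, Fridman, Galeazzi and Papageorgiou \cite{vie25} responded by surrounding the target set with nested layers, each with its own gains, so that performance would degrade gracefully in unfavourable conditions. The scheme has since been discretised by eigenvalue matching \cite{vie26a} and applied to fault-tolerant antenna stabilisation \cite{vie26b}. The invariance statements in \cite{vie25,vie26b} concern continuous time, and the sampled loop is assessed there by simulation. The proposal raises three questions. Which patterns of degradation can be guaranteed at all? How should the layers be chosen? Are layers the right structure, or could identification, probing or dynamic adaptation do substantially better?

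Related results in adaptive control address different questions. The robustness margins established for particular universal controllers shrink as the disturbances grow \cite{georgiou97,french08}. Near-optimal \emph{steady-state} performance can be reached without knowing the size of the uncertainty \cite{sokolov01}, but this does not prescribe the excursions along the way. Minimax adaptive control, recently solved in peak norm for a scalar plant \cite{ho26}, optimises one number over one uncertainty set. Graceful degradation instead specifies a whole function, with one bound for each level of uncertainty, and improving one of its values may worsen another. No characterisation of the achievable functions appears to be available.

This paper gives such a characterisation, up to constant factors, for sampled integrator chains that start at rest and are measured exactly. Controllers are deterministic and are compared by their worst-case peak error. The actuator error is an arbitrary signal bounded by the lag times the recent slew rate of the command. In this setting the contributions are:
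\begin{itemize}
\item A completeness theorem (Theorem \ref{thm:complete}). Every causal controller is matched, within a factor depending only on $r$, by a controller with one integrator and static nested layers. The same layers work for all lags, all jump sizes and all rates above a chosen positive floor. They are read off from a single experiment on the competitor.
\item An area law (Theorem \ref{thm:area}). For a set of pairs $(\Delta,h)$ with rates bounded away from zero, the best common accuracy has the order of the area of the union of the rectangles $(0,\Delta]\times(0,h^{r+1}]$.
\item An ordering law (Theorem \ref{thm:order}). Actuator errors can force a nominally accurate controller to behave as if the perturbation were much faster than it is. This gives the sharp order of the price of knowing neither $\Delta$ nor $h$, and a necessary and sufficient condition for boundedness under all rates and lags.
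\item For $r=1$ and a smaller class of actuator errors, an Euler-discretised multi-layer STSMC with order-optimal degradation, for continuous nominal specifications whose ratio to $\Delta$ is nondecreasing (Theorem \ref{thm:sta}).
\end{itemize}
The nested architecture is taken from \cite{vie25}, but the control laws are different. In particular, the gain is bounded on each layer.

Section \ref{sec:problem} specifies the plant and the uncertainty. Section \ref{sec:layers} introduces the multi-layer controller and Section \ref{sec:complete} proves its completeness. The two laws are derived in Section \ref{sec:limits} and the STSMC is treated in Section \ref{sec:sta}. Sections \ref{sec:examples} and \ref{sec:conclusions} contain examples and conclusions.

\section{PROBLEM FORMULATION} \label{sec:problem}

Time is measured in sampling periods. The plant is the Euler chain of length $r\geq1$:
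\begin{subequations}\label{eq:plant}
\begin{align}
s^{(j)}_{k+1}&=s^{(j)}_k+s^{(j+1)}_k,\quad 0\leq j<r,\\
s^{(r)}_k&=u_k+e_k+d_k,
\end{align}
\end{subequations}
where $s=s^{(0)}$ is the sliding variable, $u$ the command, $e$ the actuator error and $d$ the perturbation. The case $r=1$, $e=0$ is the sampled version of the plant in \cite{vie25}. All signals vanish for $k<0$, and $s_0^{(j)}=0$ for $j<r$. Hence
\begin{equation}\label{eq:solution}
s_{k+r}=\sum_{n=0}^k\binom{k-n+r-1}{r-1}s^{(r)}_n .
\end{equation}
Write $x_k=(s_k^{(0)},\dots,s_k^{(r)})$ and $p=r+1$. The letter $C$ denotes positive constants that depend only on $r$.

A \emph{controller} $K$ is any sequence of maps
\[
u_k=K_k(x_0,\dots,x_{k-1}),\quad k\geq0 .
\]
This is the information available when $s^{(0)},\dots,s^{(r-1)}$ are measured up to time $k$. For $r=1$ it consists of the samples $s_0,\dots,s_k$. No continuity, time invariance or limit on memory is imposed.

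An \emph{uncertainty class} is a triple $(\Delta,h,J)$ with $\Delta>0$, $J\geq0$ and an integer $h\geq1$. A closed-loop run is \emph{admissible} for this class if $d=\bar d+\tilde d$ and, for all $k\geq0$,
\begin{gather}
|\bar d_k-\bar d_{k-1}|\leq\Delta,\qquad |\tilde d_k|\leq J, \label{eq:pert}\\
|e_k|\leq(h-1)\max_{k-h<n\leq k}|u_n-u_{n-1}|. \label{eq:slew}
\end{gather}
The term $\tilde d$ accounts for sudden changes of the perturbation. The lag $h$ includes the sampling period itself, so $h=1$ is the ideal actuator. Condition \eqref{eq:slew} is a finite-memory form of the bound used in small-gain analyses of delays \cite{kao04}. It holds for every, possibly time-varying, actuator $u_k+e_k=\sum_{j=0}^{h-1}g_ju_{k-j}$ with $\sum_j g_j=1$ and $\sum_j j|g_j|\leq h-1$.

Some results use the more restrictive condition
\begin{equation}\label{eq:range}
|e_k|\leq\max_{k-h<n\leq k}u_n-\min_{k-h<n\leq k}u_n ,
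\end{equation}
which implies \eqref{eq:slew} and bounds the high-frequency gain of the actuator independently of $h$. It still covers varying delays, holds and averages over the last $h$ commands.

The \emph{guarantee} of $K$ is the function
\[
\Gamma_K(\Delta,h,J)=\sup_{\text{admissible runs}}\ \sup_k|s_k|\in(0,\infty].
\]
Replacing \eqref{eq:slew} by \eqref{eq:range} defines $\Gamma_K^\circ\leq\Gamma_K$. The argument $J$ is omitted when $J=0$. The nondecreasing function $\gamma_K(\Delta)=\Gamma_K(\Delta,1)=\Gamma^\circ_K(\Delta,1)$ is the \emph{nominal profile} of $K$. The problem is to describe the guarantees achievable by a controller that does not know the class.

Two elementary facts will be used. First, a run that is admissible up to some time can be continued admissibly, by freezing $\bar d$ and taking $e=\tilde d=0$. Second, the choice $\bar d_0=\pm\Delta$ gives $s_r=u_0\pm\Delta$, so every guarantee is at least $\Delta$.

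\section{Multi-layer barrier controller} \label{sec:layers}

\subsection{Architecture and control law}

Let $a=2\cdot3^r$ and $q=16a$. A \emph{layer sequence} consists of gains $L_i>0$ and time scales $H_i\geq1$, $i\geq1$, such that
\begin{equation}\label{eq:sequence}
L_{i+1}\geq L_i,\quad L_{i+1}H_{i+1}^j\geq qL_iH_i^j,\quad 1\leq j\leq r.
\end{equation}
The time scales need not be monotone. Layer $i$ has thickness $L_iH_i^p$. Its outer radius and its speed limit are
\begin{equation}\label{eq:radius}
\epsilon_i=\sum_{n=1}^iL_nH_n^p,\qquad V_i=\frac{L_iH_i^r}{a},
\end{equation}
with $\epsilon_0=0$. Let $\mathcal B_0=\emptyset$, and let $\mathcal B_i$ be the box
\[
|s|\leq\epsilon_i,\qquad |s^{(j)}|\leq(2/H_i)^{j-1}V_i,\quad 1\leq j\leq r .
\]
By \eqref{eq:sequence}, the bound on each $s^{(j)}$ with $j\geq1$ grows at least by the factor $q$ from one box to the next. The boxes are nested and cover $\mathbb R^{p}$. Each layer has a ramp-shaped barrier term and a switching function:
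\begin{align*}
\Phi_i(s)&=\frac{\max\{|s|-\epsilon_{i-1},0\}}{2aH_i}\sgn s,\\
\sigma_i(x)&=\sum_{j=1}^r\binom{r-1}{j-1}H_i^{j-1}s^{(j)}+\Phi_i(s),
\end{align*}
where $\sgn0=0$. Note that $\epsilon_i-\epsilon_{i-1}=aH_iV_i$, so $|\Phi_i|\leq V_i/2$ on $\mathcal B_i$. The \emph{multi-layer controller} is defined by $u_0=0$ and
\begin{equation}\label{eq:law}
u_{k+1}=u_k-L_i\sgn\sigma_i(x_k)\ \text{ if }x_k\in\mathcal B_i\setminus\mathcal B_{i-1}.
\end{equation}
The active layer depends on $x_k$ only, and no gain is adapted dynamically. For $r=1$ the law reads
\[
u_{k+1}=u_k-L_i\sgn\big(s_{k+1}-s_k+\Phi_i(s_k)\big),
\]
which is a layered relative of the second-order SMC with prescribed convergence law \cite{levant93}.

\subsection{Confinement within a layer}

Layer $i$ is said to \emph{cover} the class $(\Delta,h,J)$ if
\begin{equation}\label{eq:cover}
2\Delta\leq L_i,\qquad q\,(h+J/L_i)\leq H_i .
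\end{equation}
Nothing is required of the inner layers, which may be too weak for the perturbation or too fast for the actuator.

\begin{prop}\label{prop:confine}
If layer $i$ covers a class, then every admissible run of \eqref{eq:plant}, \eqref{eq:law} satisfies $x_k\in\mathcal B_i$ for all $k$. In particular, $|s_k|\leq\epsilon_i$ and $|u_{k+1}-u_k|\leq L_i$.
\end{prop}

\begin{proof}
The index $i$ is dropped from $L,H,V,\Phi$, and $\sigma(n)$ stands for $\sigma_i(x_n)$. Define
\[
y_{j}=\sum_{l=1}^j\binom{j-1}{l-1}H^{l-1}s^{(l)},\quad1\leq j\leq r,
\]
so that $\sigma=y_r+\Phi(s)$. The plant equations and binomial inversion give
\begin{gather}
y_{j,n+1}=(1-H^{-1})y_{j,n}+H^{-1}y_{j+1,n},\quad j<r,\label{eq:convex}\\
H^{j-1}s^{(j)}=\sum_{l=1}^j(-1)^{j-l}\binom{j-1}{l-1}y_l .\label{eq:invert}
\end{gather}
The following observation is used twice.

(R) Suppose that a sequence starts at zero and changes by at most $b$ per step. Suppose also that it does not increase when above $z^*\geq0$ and does not decrease when below $-z^*$. Then its modulus never exceeds $z^*+b$.

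The induction hypothesis is that $x_n\in\mathcal B_i$ and $|\sigma(n)|\leq V/4$ for all $n\leq k$. It holds for $k=-1$. It implies $|y_{r,n}|\leq V$ for $n\leq k$, and then \eqref{eq:convex} gives
\begin{equation}\label{eq:ybound}
|y_{j,n}|\leq V\quad\text{for }j<r,\ n\leq k+1 .
\end{equation}

\emph{Sliding variable.} Let $\xi=s+H\sum_{j<r}y_j$. By \eqref{eq:convex},
\[
\xi_{n+1}-\xi_n=y_{r,n}=\sigma(n)-\Phi(s_n),
\]
and $|\xi_n-s_n|\leq(r-1)HV$ for $n\leq k+1$. If $n\leq k$ and $\xi_n>\epsilon_{i-1}+(a/2+r-1)HV$, then $\Phi(s_n)\geq V/4$ and $\xi$ does not increase. The negative side is symmetric, and the steps of $\xi$ are at most $V\leq HV$. Hence (R) and $2r-1\leq a/2$ yield
\begin{equation}\label{eq:position}
|s_{k+1}|\leq\epsilon_{i-1}+(a/2+2r-1)HV\leq\epsilon_i .
\end{equation}

\emph{Switching function.} The gains are nondecreasing, so $|u_{n+1}-u_n|\leq L$ for $n\leq k$. Let $z_n=\sigma(n)-H^{r-1}(e_n+\tilde d_n)$. For $n\leq k+1$, conditions \eqref{eq:pert} and \eqref{eq:slew} give
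\[
|z_n-\sigma(n)|\leq\nu\triangleq H^{r-1}\big((h-1)L+J\big).
\]
For $n\leq k$, the terms of $\sigma$ other than $H^{r-1}s^{(r)}$ change between $n$ and $n+1$ by at most
\[
\sum_{j=1}^{r-1}\binom{r-1}{j-1}\frac{2^jV}{H}+\frac VH\leq\frac{3^rV}{H}=\frac{H^{r-1}L}{2}.
\]
Since $\Delta\leq L/2$, it follows that
\[
z_{n+1}=z_n+H^{r-1}(u_{n+1}-u_n+\beta_n),\quad|\beta_n|\leq L .
\]
On $\mathcal B_{i-1}$ one has $\Phi=0$ and $|\sigma_i|\leq3^{r-1}V/q\leq V/8$. Therefore $|z_n|>V/8+\nu$ implies that layer $i$ is active and that $u_{n+1}-u_n=-L\sgn z_n$. Applying (R) with $b=2H^{r-1}L$, and then \eqref{eq:cover}, gives
\[
|\sigma(k+1)|\leq\frac V8+2H^{r-1}(hL+J)\leq\frac V8+\frac{2LH^r}{q}=\frac V4 .
\]
Together with \eqref{eq:position}, this implies $|y_{r,k+1}|\leq V$. Finally, \eqref{eq:invert}--\eqref{eq:position} show that $x_{k+1}\in\mathcal B_i$.
\end{proof}

\subsection{Selection of the layers}

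Let $Q=q(2q)^r$. The next result converts a desired lag tolerance $\theta_n$ at each gain level $\ell_n$ into a layer sequence.

\begin{prop}\label{prop:select}
Let $\ell_n=\ell_0Q^n$ with $\ell_0>0$, and let $\theta_n\in[1,\infty]$ for $n\geq0$. There is a layer sequence with the following property. Whenever $\theta_0,\dots,\theta_{n-1}$ and $\tau\in[1,\theta_n]$ are finite, some layer $i$ covers all classes with $2\Delta\leq\ell_n$ and $h+J/\ell_n\leq4\tau$, and satisfies
\begin{equation}\label{eq:cost}
\epsilon_i\leq C\Big(\sum_{m<n}\ell_m\theta_m^p+\ell_n\tau^p\Big).
\end{equation}
\end{prop}

\begin{proof}
Start from $(L_1,H_1)=(\ell_0,1)$. If $L_i=\ell_m$, set
\[
(L_{i+1},H_{i+1})=\begin{cases}(L_i,\,qH_i)&\text{if }H_i<4q\theta_m,\\(QL_i,\,H_i/(2q))&\text{otherwise.}\end{cases}
\]
Both moves respect \eqref{eq:sequence} and keep $H_{i+1}\geq1$. The second move halves the thickness, because $Q/(2q)^p=1/2$.

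The sequence reaches the gain $\ell_n$ and does not leave it before the time scale is at least $4q\tau$. Let $i$ be the first layer with $L_i=\ell_n$ and $H_i\geq4q\tau$. It covers the stated classes.

Among the layers up to $i$, those created by the second move have total thickness at most $\epsilon_i/2$. Those created by the first move at gain $\ell_m$ have geometrically increasing time scales below $4q^2\theta_m$, with $\tau$ in place of $\theta_m$ when $m=n$. Their total thickness is thus at most $2(4q^2)^p\ell_m\theta_m^p$, with the same replacement. Adding the thickness $\ell_0$ of the first layer and solving for $\epsilon_i$ gives \eqref{eq:cost}.
\end{proof}

\section{Completeness of the multi-layer architecture} \label{sec:complete}

The main result states that, up to a constant factor, every achievable guarantee is of the kind given by Proposition \ref{prop:confine}.

\begin{thm}\label{thm:complete}
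For every controller $K$ and every $\Delta_0>0$ there is a multi-layer controller $M$ of the form \eqref{eq:law} such that
\[
\Gamma_M(\Delta,h,J)\leq C\,\Gamma_K(\Delta,h,J)
\]
for all $\Delta\geq\Delta_0$, $h\geq1$ and $J\geq0$. More precisely, every such class with finite $\Gamma_K$ is covered by a layer with $\epsilon_i\leq C\,\Gamma_K(\Delta,h,J)$. The constant depends only on $r$.
\end{thm}

The proof subjects $K$ to a perturbation that always ramps twice as fast as the controller has ever moved. If the controller keeps its slew rate unchanged for long, the error grows. If it raises its slew rate quickly, the perturbation cannot be distinguished from an actuator error. The resulting trajectory records the compromise made by $K$, and the layers reproduce that compromise.

\begin{proof}
\emph{The experiment.} Run $K$ with $e_k+d_k=2R_k$, where
\[
\rho_k=\max\Big\{\frac{\Delta_0}{2},\max_{n\leq k}|u_n-u_{n-1}|\Big\},\quad R_k=\sum_{n=0}^k\rho_n .
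\]
This is well defined, since $u_k$ depends only on $x_0,\dots,x_{k-1}$. As $|u_k|\leq R_k$, one has $s_k^{(r)}\geq R_k$, and \eqref{eq:solution} gives
\begin{equation}\label{eq:S}
s_{k+r}\geq S_k\triangleq\sum_{n=0}^k\binom{k-n+r}{r}\rho_n\geq R_k .
\end{equation}
The experiment does not depend on any uncertainty class.

\emph{A lower bound for each class.} Fix a class with $\Delta\geq\Delta_0$ and $\Gamma\triangleq\Gamma_K(\Delta,h,J)<\infty$. Call a time $k$ \emph{revealing} if
\begin{equation}\label{eq:reveal}
2\rho_k>\Delta,\quad 2R_k>J\quad\text{and}\quad 2R_k>(h-1)\rho_k .
\end{equation}
Before the first revealing time, the experiment is an admissible run. To see this, let $\bar d_n$ be the sum of those $2\rho_m$, $0\leq m\leq n$, that do not exceed $\Delta$. The remainder $2R_n-\bar d_n$ lies in $[0,2R_n]$. At a non-revealing time $n$ there are three cases.
\begin{itemize}
\item If $2\rho_n\leq\Delta$, the remainder is zero.
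\item If $2R_n\leq J$, the remainder is assigned to $\tilde d_n$.
\item Otherwise $\rho_n>\Delta_0/2$ and $2R_n\leq(h-1)\rho_n$. Then $\rho_n=|u_m-u_{m-1}|$ for some $m\leq n$, and $\rho$ is constant on $[m,n]$. Hence $(n-m+1)\rho_n\leq R_n$, which forces $m>n-h$. By \eqref{eq:slew}, the remainder can be assigned to $e_n$.
\end{itemize}
Consequently $S_n\leq\Gamma$ as long as none of the times $0,\dots,n$ is revealing. Since $S_n\to\infty$, there is a first revealing time, denoted by $k$ from now on. It satisfies $S_{k-1}\leq\Gamma$, where $S_{-1}=0$.

Continue the admissible run after time $k-1$ by freezing $\bar d$ and taking $e=\tilde d=0$. This does not change $u_k$. Because $s^{(r)}$ is the $r$-th difference of $s$, it follows that $|u_k+\bar d_{k-1}|\leq2^r\Gamma$. Moreover, $|\bar d_{k-1}|\leq2\Gamma$, while $|u_{k-1}|$, $\Delta_0$ and all $\rho_n$ with $n<k$ are at most $\Gamma$. Thus $\rho_k\leq(2^r+3)\Gamma$, and
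\begin{equation}\label{eq:lower}
S_k\leq pS_{k-1}+\rho_k\leq(2^r+r+4)\,\Gamma .
\end{equation}

\emph{The layers.} Take $\ell_0=2\Delta_0$ and partition the times $t\geq0$ into the consecutive, possibly empty, intervals
\[
I_m=\{t:\ \ell_m/Q<4\rho_t\leq\ell_m\},\quad m\geq0 .
\]
Put $\tau_t=R_t/\rho_t\geq1$ and $\theta_m=\sup_{t\in I_m}\tau_t$, with $\theta_m=1$ if $I_m$ is empty. Let $M$ use the layers of Proposition \ref{prop:select}. They depend on the experiment only.

Let $k\in I_n$. The intervals $I_0,\dots,I_{n-1}$ are finite, and hence so are $\theta_0,\dots,\theta_{n-1}$. By \eqref{eq:reveal},
\[
2\Delta<\ell_n,\qquad h<3\tau_k,\qquad J/\ell_n<\tau_k/2 .
\]
The class is therefore covered by a layer that satisfies \eqref{eq:cost} with $\tau=\tau_k$.

\emph{The radius of that layer.} Let $N_m$ be the number of elements of $I_m\cap[0,k]$. For $t$ in this set, $4R_t\leq\sum_{l\leq m}\ell_lN_l$ and $4\rho_t>\ell_m/Q$. Hence
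\[
\ell_m^{1/p}\tau_t\leq Q\sum_{l\leq m}Q^{-(m-l)(1-1/p)}\,\ell_l^{1/p}N_l .
\]
The convolution kernel has sum at most $2$, since $p\geq2$ and $Q\geq4$. Young's convolution inequality gives
\[
\sum_{m<n}\ell_m\theta_m^p+\ell_n\tau_k^p\leq\sum_{m<n}\ell_m+(2Q)^p\sum_{m\leq n}\ell_mN_m^p ,
\]
where the first sum on the right accounts for empty intervals. That sum is at most $2\ell_n/Q<8\rho_k\leq8S_k$. As for the second, the times in $I_m\cap[0,k]$ contribute to $S_k$ at least
\[
\frac{\ell_m}{4Q}\sum_{j=0}^{N_m-1}\binom{j+r}{r}=\frac{\ell_m}{4Q}\binom{N_m+r}{p}\geq\frac{\ell_mN_m^p}{4Q\,p!}.
\]
Thus the covering layer has $\epsilon_i\leq CS_k$. Inequality \eqref{eq:lower} and Proposition \ref{prop:confine} complete the proof.
\end{proof}

Theorem \ref{thm:complete} and Proposition \ref{prop:confine} characterise graceful degradation. Consider any table of required accuracies $E(\Delta,h,J)$ with $\Delta\geq\Delta_0$. It can be met if some layer sequence covers each class at a radius at most $E$. It can be met only if some layer sequence covers each class at a radius at most $CE$.

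\section{Limits of graceful degradation} \label{sec:limits}

Two features of the layers therefore constrain every controller: their thicknesses add up, and their gains are nondecreasing outwards. This section makes both constraints explicit.

\subsection{The area law}

For a set $\mathcal D$ of pairs $(\Delta,h)$, define
\[
\mathcal A(\mathcal D)=\operatorname{area}\bigcup_{(\Delta,h)\in\mathcal D}(0,\Delta]\times(0,h^p].
\]

\begin{thm}\label{thm:area}
Let $\mathcal D$ be nonempty, and let its rates have infimum $\Delta_0>0$. Then
\[
C^{-1}\mathcal A(\mathcal D)\leq\inf_K\sup_{(\Delta,h)\in\mathcal D}\Gamma_K(\Delta,h)\leq C\mathcal A(\mathcal D),
\]
and the upper bound is achieved by a multi-layer controller.
\end{thm}

\begin{proof}
Suppose that $\Gamma_K\leq\epsilon<\infty$ on $\mathcal D$. By Theorem \ref{thm:complete}, each rectangle of the union lies in $(0,L_i]\times(0,H_i^p]$ for some layer with $\epsilon_i\leq C\epsilon$. By \eqref{eq:radius}, these latter rectangles have total area at most $C\epsilon$.

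Conversely, let $\mathcal A(\mathcal D)<\infty$ and $\ell_0=2\Delta_0$. Let $\theta_m$ be the largest $h$ among the pairs of $\mathcal D$ with $2\Delta>\ell_m/Q$, or $1$ if there is no such pair. It is finite because the area is. Given $(\Delta,h)\in\mathcal D$, choose $n$ with $\ell_n/Q<2\Delta\leq\ell_n$. The disjoint strips
\[
\big(\ell_m/(2Q^2),\,\ell_m/(2Q)\big]\times(0,\theta_m^p],\quad m\leq n,
\]
lie in the union, so $\sum_{m\leq n}\ell_m\theta_m^p\leq4Q\mathcal A(\mathcal D)$. Propositions \ref{prop:confine} and \ref{prop:select} with $\tau=h$ give the claim.
\end{proof}

For a single pair, Theorem \ref{thm:area} recovers the classical order $\Delta h^{r+1}$.

\subsection{The ordering law}

The second constraint already holds under the more restrictive condition \eqref{eq:range}. Its proof builds an actuator error from a slowly growing signal, an idea that goes back to converse small-gain theorems for linear systems \cite{dahleh88}.

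\begin{thm}\label{thm:order}
There is $c\in(0,1]$, depending only on $r$, with the following property. If $0<\Delta\leq\Lambda<\infty$ and $\gamma_K(L)\leq cLh^p$ for all $L\in[\Delta,\Lambda]$, then
\[
\Gamma^\circ_K(\Delta,h)\geq c\Lambda h^p .
\]
\end{thm}

\begin{proof}
Since $\gamma_K(L)\geq L$, a small enough $c$ ensures that $h\geq10r$. Let $m=\lfloor h/(10r)\rfloor$ and $P=rm$, so that $h/20\leq P\leq h/10$. The $r$-th difference with step $m$ satisfies
\begin{equation}\label{eq:diff}
\sum_{j=0}^r(-1)^{r-j}\binom rj s_{t+jm}=\sum_{i_1,\dots,i_r=0}^{m-1}s^{(r)}_{t+i_1+\dots+i_r}.
\end{equation}
Let $\psi$ be the $6P$-periodic trapezoidal wave with $\psi_0=0$ that equals $1$ on $[P,2P]$, equals $-1$ on $[4P,5P]$, and has slope $\pm1/P$ elsewhere. Set $A_k=P\Delta/2$ for $k\leq7P$, and afterwards
\[
A_{k}=\min\Big\{\Big(1+\frac1{35P}\Big)A_{k-1},\ \frac{P\Lambda}{2}\Big\}.
\]
Run $K$ with $e_k+d_k=A_k\psi_k$. Up to time $k$, the increments of this signal are at most $\lambda_k\triangleq2A_k/P\in[\Delta,\Lambda]$. The run can thus be read as a nominal one, and $|s_n|\leq c\lambda_kh^p$ for $n\leq k$.

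Let $k\geq7P$. The interval $[k-7P,k]$ contains a full plateau of $\psi$ of each sign, on which $A_n\geq e^{-1/5}A_k\geq0.8A_k$. By \eqref{eq:diff}, a weighted mean of $u_n+A_n\psi_n$ over each of these plateaus has modulus at most
\[
(2/m)^rc\lambda_kh^p\leq c\,40^pr^rA_k\leq0.2A_k
\]
for small $c$. Hence, on $[k-7P,k]$,
\begin{equation}\label{eq:swing}
\min u\leq-0.6A_k,\qquad\max u\geq0.6A_k .
\end{equation}
Now read the same run with $\bar d_k=A_0\psi_k$ and $e_k=(A_k-A_0)\psi_k$. The rate of $\bar d$ is at most $\Delta/2$. The error $e_k$ vanishes for $k\leq7P$, and afterwards it satisfies \eqref{eq:range} by \eqref{eq:swing}. The run is therefore admissible for $(\Delta,h)$ under \eqref{eq:range}.

Choose $k\geq7P$ with $A_k=P\Lambda/2$, and freeze $\bar d$ at that time. During the next $P$ steps, the window in \eqref{eq:range} still contains $[k-7P,k]$. Whatever the commands are, the delivered input $u+e$ may thus be held at $\pm0.6A_k$, with the sign of $\bar d_k$ (either sign if $\bar d_k=0$). During these steps $s^{(r)}$ is constant and has modulus at least $0.6A_k$. Identity \eqref{eq:diff} with $t=k+1$ gives $2^r\sup_n|s_n|\geq0.3\Lambda Pm^r$, which proves the claim for small $c$.
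\end{proof}

\begin{cor}\label{cor:limits}
The following statements hold both for $\Gamma$ and for $\Gamma^\circ$.
\begin{enumerate}
\item If $\gamma_K(\Lambda)\leq\epsilon$, then $\Gamma_K(\Delta,h)\geq c\Lambda h^p$ whenever $\Delta\leq\Lambda$ and $\Delta h^p\geq\epsilon/c$.
\item For $0<\Delta_0\leq\Lambda$ and an integer $\bar h\geq1$, the quantity
\[
\inf_K\ \sup_{\Delta_0\leq\Delta\leq\Lambda,\ h\leq\bar h}\frac{\Gamma_K(\Delta,h)}{\Delta h^p}
\]
is within a factor $C$ of $\min\{\Lambda/\Delta_0,\bar h^p\}$.
\item Let $\gamma$ be finite and nondecreasing, with $\gamma(L)\geq L$. There is a controller with a finite guarantee for every class and with $\gamma_K(L)=O(\gamma(L))$ as $L\to\infty$ if and only if $\limsup_{L\to\infty}\gamma(L)/L=\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
Lower bounds are proved for $\Gamma^\circ$, and upper bounds for $\Gamma$ by means of Propositions \ref{prop:confine} and \ref{prop:select}.

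1) For $L\in[\Delta,\Lambda]$ one has $\gamma_K(L)\leq\epsilon\leq cLh^p$, so Theorem \ref{thm:order} applies.

2) If the supremum is at most $c\bar h^p$, then $\gamma_K(L)\leq cL\bar h^p$ on $[\Delta_0,\Lambda]$. Theorem \ref{thm:order} then shows that the supremum is at least $c\Lambda/\Delta_0$. For the upper bound, $\ell_0=2\Lambda$ and $\theta_n=\infty$ give the guarantee $C\Lambda h^p$, while $\ell_0=2\Delta_0$ and $\theta_n=\bar h$ give $C\Delta\bar h^p$.

3) If the upper limit is finite, then $\gamma_K(L)\leq cLh^p$ for some $h$ and all large $L$. Letting $\Lambda\to\infty$ in Theorem \ref{thm:order} gives an infinite guarantee.

If it is infinite, take $\ell_0=1$. By monotonicity of $\gamma$, there are indices $n_1<n_2<\cdots$ such that $g_j=\gamma(\ell_{n_j}/2)$ satisfies $g_j\geq j\ell_{n_j}$ and $g_{j+1}\geq2g_j$. Set $\theta_{n_j}^p=g_j/\ell_{n_j}$, and $\theta_n=1$ for all other $n$. Every class is covered at the gain $\ell_{n_j}$ for large $j$. For $\ell_{n-1}<2L\leq\ell_n$, the bound \eqref{eq:cost} with $\tau=1$ is at most $C(\ell_n+\sum_{n_j<n}g_j)\leq C\gamma(L)$.
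\end{proof}

Item 1 limits what gain adaptation can achieve. Suppose that a controller nominally keeps a predefined accuracy $\epsilon$ for all rates up to $\Lambda$. Once $\Delta h^p$ exceeds $\epsilon$ by a fixed factor, its worst-case error has at least the order $\Lambda h^p$ of a fixed gain tuned to $\Lambda$, even if $\Delta$ is much smaller than $\Lambda$. Item 3 shows that boundedness for every ratio of perturbation to sampling time, which was the aim of \cite{vie25}, can be combined with boundedness for every lag. The price is a nominal error that is not $O(\Delta)$.

\section{Multi-layer super-twisting controller} \label{sec:sta}

Let $r=1$. The law \eqref{eq:law} uses a difference of two samples. Under \eqref{eq:range} and for regular specifications, this can be avoided by using the STSMC with layers defined by $|s|$ alone, as in \cite{vie25}. In this section the radii are $\epsilon_i=\mu^{i-1}\epsilon_1$ with $\mu=2^{14}$, and the gains $0<L_1\leq L_2\leq\cdots$ are arbitrary. Let $G(s)=L_i$ for the least $i$ with $|s|\leq\epsilon_i$. The controller is
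\begin{subequations}\label{eq:sta}
\begin{align}
u_k&=-16\sqrt{G(s_k)|s_k|}\,\sgn s_k+v_k,\\
v_{k+1}&=v_k-G(s_k)\sgn s_k,\qquad v_0=0 .
\end{align}
\end{subequations}

\begin{prop}\label{prop:sta}
If $\Delta\leq L_i$ and $L_i(h+J/L_i)^2\leq2^{-38}\epsilon_i$, then the controller \eqref{eq:sta} has $\Gamma^\circ(\Delta,h,J)\leq\epsilon_i$.
\end{prop}

\begin{proof}
Write $L=L_i$, $\epsilon=\epsilon_i$, $\zeta=\epsilon/\mu$ and $W=\sqrt{L\epsilon}$. The hypothesis gives $hL+J\leq W/2$ and $25hW\leq\zeta$.

Let $f(s)=16\sqrt{G(s)|s|}\sgn s$. On $[-\epsilon,\epsilon]$ one has $|f|\leq16W$, and $G=L$ wherever $|s|>\zeta$. On this interval $f$ thus differs from $16\sqrt{L|s|}\sgn s$ by at most $W/8$. Hence $f$ varies by at most $(2+\sqrt2)W/8\leq W/2$ on any subinterval of length $\zeta$. With $\phi=v+\bar d$ and $w=e+\tilde d$, the closed loop is
\[
s_{n+1}=s_n+\phi_n-f(s_n)+w_n .
\]
Assume inductively that $|s_n|\leq\epsilon$ and $|s_n-s_{n-1}|\leq25W$ for $n\leq k$, which is true for $k=0$. Over any $h$ consecutive samples up to time $k$, $s$ varies by at most $\zeta$ and $v$ by at most $hL$. By \eqref{eq:range}, $|w_n|\leq W/2+hL+J\leq W$ for $n\leq k$. The steps of $\phi$ up to time $k$ are at most $2L\leq W$.

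Suppose that $\phi_k>3W$, and let $[t,k]$ be the longest interval ending at $k$ on which $\phi>3W$. Then $\phi_t\leq4W$. For $t\leq n<k$, the condition $s_n\leq2\zeta$ implies $f(s_n)\leq W$ and $s_{n+1}\geq s_n+W$, while $s_n>2\zeta$ implies $s_{n+1}>\zeta$. The times in $[t,k)$ with $s_n\leq\zeta$ therefore form an initial segment with at most $2\epsilon/W$ elements. Only at these times can $\phi$ increase, because $\Delta\leq L$. Thus $\phi_k\leq4W+4L\epsilon/W=8W$, and by symmetry $|\phi_k|\leq8W$ in all cases.

It follows that $|s_{k+1}-s_k|\leq25W\leq\epsilon/2$. If $|s_k|\geq\epsilon/2$, then $|f(s_k)|>9W$ and the step is directed towards zero. Hence $|s_{k+1}|\leq\epsilon$.
\end{proof}

\begin{thm}\label{thm:sta}
Let $r=1$ and $\Delta_0>0$. Let $\gamma$ be continuous on $[\Delta_0,\infty)$, with $\gamma(L)/L$ nondecreasing and at least $1$. There is a controller $M$ of the form \eqref{eq:sta} with $\gamma_M\leq C\gamma$ on this interval and with the following property. For every controller $K$ with $\gamma_K\leq\gamma$ on $[\Delta_0,\infty)$,
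\[
\Gamma_M^\circ(\Delta,h)\leq C\max\{\gamma(\Delta),\Gamma_K^\circ(\Delta,h)\}
\]
for all $\Delta\geq\Delta_0$ and $h\geq1$.
\end{thm}

\begin{proof}
Define $L_i$ by $\gamma(L_i)=\mu^{i-1}\gamma(\Delta_0)$ and set $\epsilon_i=2^{38}\gamma(L_i)/c$, with $c$ from Theorem \ref{thm:order}. Given $(\Delta,h)$, let
\[
\Lambda=\inf\{L\geq\Delta:\ \gamma(L)\geq cLh^2\}.
\]
If $\Lambda=\infty$, Theorem \ref{thm:order} gives $\Gamma_K^\circ(\Delta,h)=\infty$. Otherwise, let $i$ be the first index with $L_i\geq\Lambda$. Then $\gamma(L_i)\leq\mu\gamma(\Lambda)$, and $\gamma(L_i)\geq cL_ih^2$ by monotonicity of $\gamma(L)/L$. Proposition \ref{prop:sta} yields
\begin{equation}\label{eq:stabound}
\Gamma_M^\circ(\Delta,h)\leq\epsilon_i\leq C\gamma(\Lambda).
\end{equation}
If $\Lambda=\Delta$, the claim follows. This is always the case for $h=1$, which proves $\gamma_M\leq C\gamma$. If $\Lambda>\Delta$, continuity and Theorem \ref{thm:order} give $\gamma(\Lambda)=c\Lambda h^2\leq\Gamma_K^\circ(\Delta,h)$.
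\end{proof}

\section{Examples} \label{sec:examples}

\subsection{One accuracy for several lags}

Consider the pairs $(\epsilon/h^p,h)$ for $h=1,\dots,\bar h$. Each of them alone allows an accuracy of order $\epsilon$. The union of their rectangles has area
\[
\epsilon\sum_{h=1}^{\bar h}\frac{h^p-(h-1)^p}{h^p},
\]
and each term of the sum lies between $1/h$ and $p/h$. By Theorem \ref{thm:area}, the best accuracy that one controller can guarantee for all of them under \eqref{eq:slew} has order $\epsilon(1+\ln\bar h)$.

\subsection{Power-law degradation}

Let $r=1$, $\Delta_0=1$ and $\gamma(L)=L^{1+\alpha}$ with $\alpha>0$. By \eqref{eq:stabound}, a single multi-layer STSMC achieves
\[
\Gamma_M^\circ(\Delta,h)\leq C\big(\Delta^{1+\alpha}+h^{2+2/\alpha}\big)
\]
for all $\Delta\geq1$ and $h\geq1$. Conversely, suppose that $\gamma_K(L)\leq BL^{1+\alpha}$ for $L\geq1$. Theorem \ref{thm:order} with $\Lambda=(ch^2/B)^{1/\alpha}$ shows that $\Gamma_K^\circ(1,h)$ grows at least like $h^{2+2/\alpha}$. No controller with this nominal exponent has a smaller exponent in $h$.

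\section{CONCLUSIONS AND FUTURE WORKS} \label{sec:conclusions}

For sampled integrator chains with slew-bounded actuator errors, static nested layers were shown to reproduce the peak-error guarantees of every deterministic causal controller up to a constant factor, for all rates above a chosen floor. The result also indicates how to size the layers: a layer with gain $L$ that must tolerate a lag $h$ needs a thickness of order $Lh^{r+1}$, the gains should not decrease outwards, and the thicknesses add up.

The constants in the proofs are large and were not optimised, so the results fix orders of magnitude rather than practical tunings. They concern peaks from rest with exact measurements, and they do not exclude better steady-state accuracy through learning. The lower bounds use time-varying actuator errors from the full sets \eqref{eq:slew} or \eqref{eq:range}, and are not claimed for a pure delay or a fixed linear actuator. It remains open whether Theorem \ref{thm:complete} holds for such smaller actuator classes, and how it extends to measurement noise and nonzero initial conditions.

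\begin{thebibliography}{99}

\bibitem{levant93} A. Levant, ``Sliding order and sliding accuracy in sliding mode control,'' \emph{Int. J. Control}, vol. 58, no. 6, pp. 1247--1263, 1993.

\bibitem{levant05} A. Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol. 41, no. 5, pp. 823--830, 2005.

\bibitem{levant10} A. Levant and L. Fridman, ``Accuracy of homogeneous sliding modes in the presence of fast actuators,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 3, pp. 810--814, 2010.

\bibitem{plestan10} F. Plestan, Y. Shtessel, V. Br\'egeault, and A. Poznyak, ``New methodologies for adaptive sliding mode control,'' \emph{Int. J. Control}, vol. 83, no. 9, pp. 1907--1919, 2010.

\bibitem{obeid18} H. Obeid, L. Fridman, S. Laghrouche, and M. Harmouche, ``Barrier function-based adaptive sliding mode control,'' \emph{Automatica}, vol. 93, pp. 540--544, 2018.

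\bibitem{obeid20} H. Obeid, S. Laghrouche, L. Fridman, Y. Chitour, and M. Harmouche, ``Barrier function-based adaptive super-twisting controller,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 11, pp. 4928--4933, 2020.

\bibitem{laghrouche21} S. Laghrouche, M. Harmouche, Y. Chitour, H. Obeid, and L. Fridman, ``Barrier function-based adaptive higher order sliding mode controllers,'' \emph{Automatica}, vol. 123, 109355, 2021.

\bibitem{ilchmann02} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, pp. 471--493, 2002.

\bibitem{ovalle25} L. Ovalle \emph{et al.}, ``Discrete implementations of sliding-mode controllers with barrier-function adaptations require a revised framework,'' arXiv:2502.15201, 2025.

\bibitem{vie25} A. T. Vi\'e, L. Fridman, R. Galeazzi, and D. Papageorgiou, ``Multi-layer barrier function-based adaptive super-twisting controller,'' in \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025, pp. 7932--7938, arXiv:2511.08106.

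\bibitem{vie26a} A. T. Vi\'e, L. Fridman, R. Galeazzi, and D. Papageorgiou, ``Multi-layer barrier adaptation of the discrete-time super-twisting algorithm,'' preprint, 2026.

\bibitem{vie26b} A. T. Vi\'e, M. R. Hansen, R. Galeazzi, and D. Papageorgiou, ``Passive fault-tolerant antenna stabilisation for ship-to-shore communication,'' arXiv:2611.34411, 2026.

\bibitem{georgiou97} T. T. Georgiou and M. C. Smith, ``Robustness analysis of nonlinear feedback systems: An input-output approach,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 9, pp. 1200--1221, 1997.

\bibitem{french08} M. French, ``Adaptive control and robustness in the gap metric,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 2, pp. 461--478, 2008.

\bibitem{sokolov01} V. F. Sokolov, ``Adaptive $\ell_1$ robust control for SISO system,'' \emph{Syst. Control Lett.}, vol. 42, no. 5, pp. 379--393, 2001.

\bibitem{ho26} D. Ho, ``Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty,'' arXiv:2608.13651, 2026.

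\bibitem{kao04} C.-Y. Kao and B. Lincoln, ``Simple stability criteria for systems with time-varying delays,'' \emph{Automatica}, vol. 40, no. 8, pp. 1429--1434, 2004.

\bibitem{dahleh88} M. A. Dahleh and Y. Ohta, ``A necessary and sufficient condition for robust BIBO stability,'' \emph{Syst. Control Lett.}, vol. 11, no. 4, pp. 271--275, 1988.

\end{thebibliography}

\end{document}
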